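\documentclass[11pt]{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{Elementary convergence proofs for utility-based shortfall risk\\ portfolio optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiao, Li, and Jiang solve shortfall-risk portfolio problems by the alternating direction method of multipliers (ADMM), and compute its nonlinear projection step by a univariate semismooth Newton method. We give short, self-contained proofs of their convergence theorems for both methods. The ADMM rates follow from a single comparison between two runs of the algorithm. The Newton theorem follows from an exact formula for a divided difference, with no semismooth implicit function theorem or nonsmooth chain rule. The same formula gives global convergence for exponential losses and for every power loss with exponent greater than one. Two qualifications of the original statements are necessary, as explicit examples show: the ADMM bounds hold from the third iterate on, and a Newton iteration started far from the root may need its first step truncated at zero.
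\end{abstract}

\section{Introduction}

Utility-based shortfall risk (UBSR) measures a financial position by the cash needed to bring its expected loss down to a prescribed level \citep{fs}. When the expectation is replaced by a sample average, choosing a portfolio under this measure becomes a convex program with one nonlinear constraint that involves every scenario. \citet{xlj} split this program by ADMM, so that the constraint appears only in a Euclidean projection, and they compute the projection by Newton's method on its scalar multiplier.

Their analysis has two main results. Their Theorem~3.1 gives the convergence of ADMM, with explicit $O(k^{-1/2})$ bounds on the last iterate. Their Theorem~4.8 gives the local superlinear convergence of the Newton method, and their Corollaries~4.10 and~4.11 extend it to global convergence for special losses. We reprove all of these.

For ADMM, the original proof refers to \citet[Theorems 3.1 and 3.2]{llf}. The underlying theory is well developed. ADMM is a form of Douglas--Rachford splitting \citep{lm,gabay,eb}, and its step lengths are nonincreasing and square summable \citep{bl,hy}. \citet{dy} derive last-iterate objective rates from this through the dual problem. The closest direct treatments known to us are those of \citet{ran}, who proves firm nonexpansiveness without dualizing, and \citet{jin}, who obtains the rates for the more general proximal ADMM. From an arbitrary starting point, monotonicity and summability give the denominator $k-1$, whereas the theorem asserts $k+1$. The sharp estimate of \citet{gy} can close this gap, but it rests on a semidefinite programming certificate; see \citet{yoon} for a Lyapunov-style treatment.

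Our proof uses the classical Douglas--Rachford variable and the classical summation argument, and it bounds the objective as in \citet[Appendix A]{boyd}. The simplification is that one three-line computation (Lemma~\ref{lem:compare}) supplies the descent inequality, the monotonicity of the steps, and the estimate for the first iteration. One further application of the Cauchy--Schwarz inequality then gives the denominator $k+1$.

For the Newton method, the original proof combines the implicit function theorem of \citet{gowda}, a chain rule for semismooth maps, and the Newton theory of \citet{kk}. The global results also use the Clarke subdifferential of the derivative of the multiplier equation. Related scalar equations are studied by \citet{fgh}, using variational analysis, and by \citet{wlx} for $\ell_p$ balls; both works globalize Newton's method by a line search. We instead subtract the stationarity equations at two values of the multiplier. This gives the secant slope in closed form, and the result visibly matches the Newton slope term by term. Divided differences were used for univariate semismooth equations by \citet{pqs}. Table~\ref{tab:compare} compares the ingredients.

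\begin{table}[t]
\centering\small
\caption{Ingredients of existing proofs and of the proofs given here.}\label{tab:compare}
\begin{tabular}{P{88pt}P{115pt}P{215pt}}
\toprule
Reference & Result & Ingredients\\
\midrule
\citet{dy} & ADMM rate & Dual problem, conjugates, averaged operators\\
\citet{jin} & Proximal ADMM rate & Separate descent, monotonicity, and summability estimates\\
\citet{gy} & Sharp residual constant & Semidefinite certificate\\
This paper & ADMM rate with denominator $k+1$ & One comparison lemma, Cauchy--Schwarz\\
\midrule
\citet{xlj} & Local and global Newton convergence & Semismooth implicit functions, chain rules, Newton maps\\
This paper & Local and global Newton convergence & One divided difference\\
\bottomrule
\end{tabular}
\end{table}

Two points in the original statements cannot be kept literally. The ADMM bounds are stated with no restriction on $k$. We prove them for all $k\ge3$, with a smaller upper bound, and Example~\ref{ex:admm} shows that each of them can fail at each of $k=0,1,2$. The global Newton results allow any positive starting point, but the first step may then leave the domain of the equation (Example~\ref{ex:newton}). Truncating that step at zero repairs this. The local Newton theorem is proved as stated.

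Section~\ref{sec:prelim} collects the assumptions and definitions. Section~\ref{sec:admm} treats ADMM and Section~\ref{sec:proj} treats the projection; these two sections are independent. Beyond calculus and basic convexity, the only outside result we use is the existence of Lagrange multipliers.

\medskip\noindent\textbf{Notation.} Vectors are boldface, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are Euclidean, $\bs1$ is the vector of ones, and $a_+=\max\{a,0\}$. For a function $\phi$ of one variable and $a\ne b$, we write $\phi[a,b]=(\phi(a)-\phi(b))/(a-b)$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Utility-Based Shortfall Risk}

Given a loss function $l:\R\to\R$ and a level $\lambda$, the UBSR of a position $X$ is $\inf\{t:\mathbb E[l(-X-t)]\le\lambda\}$.

\begin{assumption}\label{ass:loss}
The function $l$ is convex and nondecreasing, with $\inf l<\lambda$.
\end{assumption}

In particular $l$ is continuous. With $m$ scenarios, the risk constraint is described by the nonempty closed convex set
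\[
\mc Z=\Bigl\{\bs z\in\R^m:\ \sum_{i=1}^m l(z_i)\le m\lambda\Bigr\}.
\]

\subsection{Preliminaries on Lagrange Multipliers}

We use the following special case of the Kuhn--Tucker theorem.

\begin{theorem}[{\citealp[Theorem 28.2]{rock}}]\label{thm:kt}
Let $\mc S\subseteq\R^d$ be convex, and let $\bs p^*$ minimize a linear function $f$ over $\{\bs p\in\mc S:B\bs p=\bs b\}$. If $B\bs p=\bs b$ has a solution in the relative interior of $\mc S$, then there is $\bs\nu^*$ such that $\bs p^*$ minimizes $f(\bs p)+\ip{\bs\nu^*}{B\bs p}$ over $\mc S$.
\end{theorem}

\subsection{Preliminaries on Semismoothness}

In one variable, the usual definition of G-semismoothness can be divided by the increment. It then says that generalized derivatives approximate secant slopes.

\begin{definition}\label{def:ss}
A locally Lipschitz function $\phi$ of one variable is \emph{G-semismooth} at $b$ with respect to a set-valued map $\mc K$ if
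\[
\sup_{\eta\in\mc K(a)}\bigl|\phi[a,b]-\eta\bigr|\to0\qquad\text{as }a\to b,\ a\neq b.
\]
It is \emph{strongly} G-semismooth at $b$ if this supremum is $O(|a-b|)$. By default, $\mc K$ is the Clarke subdifferential $\partial\phi$.
\end{definition}

Semismoothness requires directional differentiability in addition, which we never use. Recall that $\partial\phi(a)$ is the convex hull of the limits of $\phi'(a_j)$ as $a_j\to a$ through points of differentiability. Hence, if $\phi$ is nondecreasing, the elements of $\partial\phi$ are nonnegative and locally bounded.

\section{ADMM for UBSR}\label{sec:admm}

This section writes the portfolio problem in two-block form, compares two runs of ADMM, and deduces the convergence theorem.

\subsection{Problem Formulation}

Let the rows of $R\in\R^{m\times n}$ be the sampled returns, and let $\bs\mu$ be their mean. For $\alpha\in[0,1)$ and a required return $R_0$, the problem is
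\begin{equation}\label{p:saa}
\min_{\bs w\in\mc W,\ t\in\R}\ (1-\alpha)t-\alpha\bs\mu^\top\bs w
\qquad\text{s.t.}\quad \bs\mu^\top\bs w\ge R_0,\quad -R\bs w-t\bs1\in\mc Z.
\end{equation}

\begin{assumption}\label{ass:W}
The set $\mc W\subseteq\R^n$ is closed and convex, and its relative interior contains a point $\bar{\bs w}$ with $\bs\mu^\top\bar{\bs w}>R_0$.
\end{assumption}

Introduce $\bs z=-R\bs w-t\bs1$ and the slack $s=\bs\mu^\top\bs w-R_0$. Put
\[
\bs v=(\bs w,t)\in\mc V=\mc W\times\R,\qquad \bs y=(\bs z,-s)\in\mc Y=\mc Z\times(-\infty,0],
\]
and set $A\bs v=(R\bs w+t\bs1,\ \bs\mu^\top\bs w)$ and $\bs b=(\bs0,R_0)$. With $f(\bs v)$ denoting the objective, \eqref{p:saa} becomes
\begin{equation}\label{p:split}
\min_{\bs v\in\mc V,\ \bs y\in\mc Y}\ f(\bs v)\qquad\text{s.t.}\quad A\bs v+\bs y=\bs b.
\end{equation}
A \emph{KKT point} is a triple $(\bs v^*,\bs y^*,\bs\nu^*)$ such that $A\bs v^*+\bs y^*=\bs b$, the point $\bs v^*$ minimizes $f+\ip{\bs\nu^*}{A\,\cdot}$ over $\mc V$, and $\bs y^*$ minimizes $\ip{\bs\nu^*}{\cdot}$ over $\mc Y$. Adding the two minimality conditions gives
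\begin{equation}\label{eq:saddle}
f(\bs v)-f(\bs v^*)+\ip{\bs\nu^*}{A\bs v+\bs y-\bs b}\ge0\qquad(\bs v\in\mc V,\ \bs y\in\mc Y).
\end{equation}
In particular, $\bs v^*$ solves \eqref{p:saa}.

\subsection{Convergence of ADMM}

Fix $\sigma>0$ and write $\bs r^k=A\bs v^k+\bs y^k-\bs b$. Algorithm~1 of \citet{xlj} starts anywhere and computes, for $k\ge1$,
\begin{equation}\label{eq:admm}
\begin{aligned}
\bs v^k&\in\operatorname*{arg\,min}_{\bs v\in\mc V}\ f(\bs v)+\ip{\bs\nu^{k-1}}{A\bs v}+\tfrac\sigma2\|A\bs v+\bs y^{k-1}-\bs b\|^2,\\
\bs y^k&=\operatorname*{arg\,min}_{\bs y\in\mc Y}\ \ip{\bs\nu^{k-1}}{\bs y}+\tfrac\sigma2\|A\bs v^k+\bs y-\bs b\|^2,\\
\bs\nu^k&=\bs\nu^{k-1}+\sigma\bs r^k.
\end{aligned}
\end{equation}
We call any sequence satisfying \eqref{eq:admm} a \emph{run}. Multiplying $A,\bs b,\bs y,\mc Y$ by $\sqrt\sigma$ and dividing $\bs\nu$ by $\sqrt\sigma$ reduces everything below to the case $\sigma=1$, so we assume $\sigma=1$ in the proofs.

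Define
\[
\bs q^k=\bs\nu^k-\bs y^k,\qquad\text{so that}\qquad \bs q^k=\bs\nu^{k-1}+A\bs v^k-\bs b\quad(k\ge1).
\]
By first-order optimality, the two minimizations in \eqref{eq:admm} are equivalent to
\begin{equation}\label{eq:opt}
\bs v^k\text{ minimizes }f+\ip{\bs q^k+\bs y^{k-1}}{A\,\cdot}\text{ over }\mc V,
\qquad
\bs y^k\text{ minimizes }\ip{\bs\nu^k}{\cdot}\text{ over }\mc Y.
\end{equation}
Thus a KKT point, repeated forever, is a run. So is any run with its initial term deleted.

\begin{lemma}\label{lem:compare}
Let $\sigma=1$, and let $\Delta$ denote the difference between two runs. For $k\ge1$,
\[
\textup{(a)}\ \ \ip{\Delta\bs\nu^k}{\Delta\bs y^k}\le0,
\qquad
\textup{(b)}\ \ \ip{\Delta\bs q^k}{\Delta\bs q^k-\Delta\bs q^{k-1}}\le\ip{\Delta\bs\nu^{k-1}}{\Delta\bs y^{k-1}}.
\]
In particular, the left side of \textup{(b)} is nonpositive for $k\ge2$.
\end{lemma}

\begin{proof}
Test the conditions \eqref{eq:opt} of each run at the iterate of the other run, and add. The second condition gives (a). The first gives $\ip{\Delta\bs q^k+\Delta\bs y^{k-1}}{A\Delta\bs v^k}\le0$, which is (b) because $A\Delta\bs v^k=\Delta\bs q^k-\Delta\bs\nu^{k-1}$.
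\end{proof}

We can now prove Theorem~3.1 of \citet{xlj}. Their upper bound has $C/(k+1)+2C/\sqrt{k+1}$ where ours has $C/\sqrt{k+1}$.

\begin{theorem}\label{thm:admm}
Suppose that Assumptions~\ref{ass:loss} and~\ref{ass:W} hold and that \eqref{p:saa} has a solution. Then a KKT point exists. Take any KKT point and any run, and set
\[
C=\sigma^{-1}\|\bs\nu^0-\bs\nu^*\|^2+\sigma\|\bs y^0-\bs y^*\|^2.
\]
Then, for all $k\ge3$,
\begin{gather}
\|\bs r^k\|^2\le\frac{C}{\sigma(k+1)},\label{eq:feas}\\
-\|\bs\nu^*\|\sqrt{\frac{C}{\sigma(k+1)}}\le f(\bs v^k)-f(\bs v^*)\le\frac{C}{\sqrt{k+1}}+\|\bs\nu^*\|\sqrt{\frac{C}{\sigma(k+1)}}.\label{eq:obj}
\end{gather}
Hence $\bs r^k\to\bs0$ and $f(\bs v^k)\to f(\bs v^*)$. Moreover, every limit point of the run is a KKT point.
\end{theorem}

\begin{proof}
For large $t$, the vector $-R\bar{\bs w}-t\bs1$ is interior to $\mc Z$ by Assumption~\ref{ass:loss}. So \eqref{p:split} has a feasible point in the relative interior of $\mc V\times\mc Y$, and Theorem~\ref{thm:kt} provides a KKT point.

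Put $\bs q^*=\bs\nu^*-\bs y^*$ and
\[
\bs e^k=\bs q^k-\bs q^*,\qquad \bs d^k=\bs q^{k-1}-\bs q^k,\qquad \bs\delta^k=\bs y^k-\bs y^{k-1}.
\]
Note that $\bs d^k=\bs\delta^k-\bs r^k$. Apply Lemma~\ref{lem:compare} to the run and the KKT point, and then to the run and its shift. For $k\ge2$, part (a) gives $\ip{\bs r^k}{\bs\delta^k}\le0$ and
\begin{equation}\label{eq:a}
\|\bs\nu^k-\bs\nu^*\|^2+\|\bs y^k-\bs y^*\|^2\le\|\bs e^k\|^2,\qquad \|\bs r^k\|^2+\|\bs\delta^k\|^2\le\|\bs d^k\|^2,
\end{equation}
while part (b) gives
\begin{equation}\label{eq:b}
\ip{\bs e^k}{\bs d^k}\ge0,\qquad \ip{\bs d^k}{\bs d^{k+1}}\ge\|\bs d^{k+1}\|^2.
\end{equation}
For $k=1$, part (b) gives
\[
2\|\bs e^1\|^2\le2\ip{\bs e^1}{\bs e^0}+2\ip{\bs\nu^0-\bs\nu^*}{\bs y^0-\bs y^*}\le\|\bs e^1\|^2+C,
\]
so $\|\bs e^1\|^2\le C$.

\emph{Feasibility.} By \eqref{eq:b}, for $j\ge2$ we have $\|\bs e^{j-1}\|^2\ge\|\bs e^j\|^2+\|\bs d^j\|^2$ and $\|\bs d^j\|\ge\|\bs d^{j+1}\|$. For $k\ge3$, \eqref{eq:b} also gives
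\[
\ip{\bs e^{k-2}}{\bs d^k}=\ip{\bs e^k+\bs d^k+\bs d^{k-1}}{\bs d^k}\ge2\|\bs d^k\|^2,
\]
so $\|\bs e^{k-2}\|\ge2\|\bs d^k\|$. Therefore
\[
C\ge\|\bs e^1\|^2\ge\|\bs e^{k-2}\|^2+\sum_{j=2}^{k-2}\|\bs d^j\|^2\ge\bigl(4+(k-3)\bigr)\|\bs d^k\|^2=(k+1)\|\bs d^k\|^2.
\]
With \eqref{eq:a}, this proves \eqref{eq:feas}.

\emph{Objective.} Test the first condition of \eqref{eq:opt} at $\bs v^*$:
\[
f(\bs v^k)-f(\bs v^*)\le\ip{\bs\nu^k-\bs\delta^k}{\bs y^k-\bs y^*-\bs r^k}\le-\ip{\bs\nu^k}{\bs r^k}-\ip{\bs y^k-\bs y^*}{\bs\delta^k}.
\]
The two dropped terms are $\ip{\bs\nu^k}{\bs y^k-\bs y^*}$, which is nonpositive by \eqref{eq:opt}, and $\ip{\bs\delta^k}{\bs r^k}\le0$. Add $\ip{\bs\nu^*}{\bs r^k}$, and use \eqref{eq:saddle} on the left and Cauchy--Schwarz with \eqref{eq:a} on the right:
\[
0\le f(\bs v^k)-f(\bs v^*)+\ip{\bs\nu^*}{\bs r^k}\le\|\bs e^k\|\,\|\bs d^k\|\le\frac{C}{\sqrt{k+1}}.
\]
Now \eqref{eq:obj} follows from \eqref{eq:feas}.

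Finally, $\bs r^k\to\bs0$, $\bs q^k+\bs y^{k-1}-\bs\nu^k=-\bs\delta^k\to\bs0$, and $\mc V$ and $\mc Y$ are closed. So along any convergent subsequence, \eqref{eq:opt} passes to the KKT conditions.
\end{proof}

\begin{remark}
The original statement calls the KKT point ``the limit point'', while its proof takes it to be a saddle point. Theorem~\ref{thm:admm} covers both readings, since it holds for every KKT point. By \eqref{eq:a} and \eqref{eq:feas}, the sequence $(A\bs v^k,\bs y^k,\bs\nu^k)$ is bounded. So a limit point exists if $\mc W$ is bounded (for instance, the simplex) or $A$ is injective. Taking it as the KKT point, $\|\bs e^k\|$ decreases to zero, and hence $(A\bs v^k,\bs y^k,\bs\nu^k)\to(A\bs v^*,\bs y^*,\bs\nu^*)$. Some such condition is needed for a limit point to exist: with two identical assets and $\mc W=\{\bs w:\bs1^\top\bs w=1\}$, the minimizer $\bs v^k$ can be moved arbitrarily far along a line.
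\end{remark}

The restriction $k\ge3$ cannot be removed, even for the original, larger upper bound.

\begin{example}\label{ex:admm}
Take $m=n=1$, $\mc W=\{1\}$, $R=0$, $R_0=-1$, $\alpha=0$, $l=\exp$, and $\lambda=\sigma=1$. Then $\mc Z=(-\infty,0]$, and the unique KKT point has $t^*=z^*=0$, $s^*=1$, and $\bs\nu^*=(-1,0)$. Start at this point, except that $z^0=\varepsilon$ and $t^0=2\varepsilon$ with $\varepsilon=\pm1/10$. Then $C=\varepsilon^2$, and \eqref{eq:admm} gives
\[
t^1=-\varepsilon,\quad z^1=0,\quad \nu_1^1=-1-\varepsilon,\qquad t^2=\varepsilon,\quad z^2=0,
\]
while $s$ and $\nu_2$ do not move. For $k=0,1,2$, the values of $\|\bs r^k\|^2$ are $9C$, $C$, $C$, and the objective errors are $2\varepsilon$, $-\varepsilon$, $\varepsilon$. At each of these $k$, the feasibility bound fails, the lower objective bound fails for one sign of $\varepsilon$, and the upper bound fails for the other.
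\end{example}

\section{\texorpdfstring{Projection onto the Set $\mc Z$}{Projection onto the Set Z}}\label{sec:proj}

The $\bs z$-update in \eqref{eq:admm} projects a point $\bs x$ onto $\mc Z$. Throughout this section Assumption~\ref{ass:loss} holds, $l$ is differentiable, and $\bs x\notin\mc Z$. We first compute the secant slopes of the multiplier equation, and then read off the local and global behavior of Newton's method.

\subsection{Projection Problem Formulation}

The derivative $l'$ is continuous, nonnegative, and nondecreasing. So for each $\rho\ge0$, the stationarity equation
\begin{equation}\label{eq:u}
u_i+\frac\rho m\,l'(u_i)=x_i
\end{equation}
has a unique solution $u_i=u_i(\rho)\le x_i$. The multiplier equation is $H(\rho)=0$, where
\[
H(\rho)=\sum_{i=1}^m l(u_i(\rho))-m\lambda.
\]
Let $I=\{i:l'(x_i)>0\}$. This set is nonempty, since otherwise every $x_i$ would minimize $l$ and $\bs x$ would lie in $\mc Z$. For $i\notin I$ we have $u_i(\rho)\equiv x_i$. For $i\in I$ we have $l'(u_i(\rho))>0$, since $l'(u_i)=0$ in \eqref{eq:u} forces $u_i=x_i$.

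\begin{lemma}\label{lem:secant}
Let $\rho,\bar\rho\ge0$ be distinct, and write $u_i=u_i(\rho)$ and $\bar u_i=u_i(\bar\rho)$. Then $u_i\ne\bar u_i$ for $i\in I$, and
\begin{equation}\label{eq:secant}
\frac{u_i-\bar u_i}{\rho-\bar\rho}=-\frac{l'(\bar u_i)}{m+\rho\,l'[u_i,\bar u_i]}\quad(i\in I),
\qquad
H[\rho,\bar\rho]=-\sum_{i\in I}\frac{l[u_i,\bar u_i]\;l'(\bar u_i)}{m+\rho\,l'[u_i,\bar u_i]}.
\end{equation}
Consequently, $u_i(\cdot)$ for $i\in I$ and $H$ are Lipschitz and strictly decreasing. The function $H$ has a unique root $\rho^*$, this root is positive, and $\bs u(\rho^*)$ is the projection of $\bs x$ onto $\mc Z$.
\end{lemma}

\begin{proof}
For $i\in I$, subtracting the two instances of \eqref{eq:u} gives
\[
m(u_i-\bar u_i)+\rho\bigl(l'(u_i)-l'(\bar u_i)\bigr)=-(\rho-\bar\rho)\,l'(\bar u_i)\ne0.
\]
This proves $u_i\ne\bar u_i$ and the first formula. Multiplying by $l[u_i,\bar u_i]$ and summing gives the second. The denominators are at least $m$, and $l[u_i,\bar u_i]$ lies between $l'(u_i)$ and $l'(\bar u_i)$, which belong to $(0,l'(x_i)]$. So all these slopes are negative and bounded.

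We have $H(0)>0$. Choose $c$ with $\inf l<l(c)<\lambda$, so that $l'(c)>0$. For large $\rho$, \eqref{eq:u} forces $u_i\le c$ for all $i$, and then $H(\rho)<0$. This gives the root. For $\bs u^*=\bs u(\rho^*)\in\mc Z$ and any $\bs z\in\mc Z$, convexity and \eqref{eq:u} give
\[
\ip{\bs x-\bs u^*}{\bs z-\bs u^*}\le\frac{\rho^*}m\sum_{i=1}^m\bigl(l(z_i)-l(u_i^*)\bigr)\le0,
\]
which characterizes the projection.
\end{proof}

\subsection{Local Convergence of the G-semismooth Newton Method}

Algorithm~3 of \citet{xlj} solves \eqref{eq:u} at $\rho=\rho^k$ and sets
\begin{equation}\label{eq:newton}
\rho^{k+1}=\rho^k-\frac{H(\rho^k)}{h_k},\qquad h_k\in\mc K_H(\rho^k),
\end{equation}
where, with $u_i=u_i(\rho)$,
\begin{equation}\label{eq:KH}
\mc K_H(\rho)=\Bigl\{-\sum_{i\in I}\frac{l'(u_i)^2}{m+\rho\,\eta_i}\ :\ \eta_i\in\partial l'(u_i)\Bigr\}.
\end{equation}
Their sum runs over all $i$, but the terms with $i\notin I$ vanish. Since $H(\rho^*)=0$, a step from $\rho\ne\rho^*$ with slope $h$ lands at the point $\rho^+$ given by
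\begin{equation}\label{eq:error}
\rho^+-\rho^*=\Bigl(1-\frac{H[\rho,\rho^*]}{h}\Bigr)(\rho-\rho^*).
\end{equation}
It therefore suffices to compare the sums in \eqref{eq:secant} and \eqref{eq:KH}.

\begin{assumption}\label{ass:ss}
The derivative $l'$ is locally Lipschitz and G-semismooth at every point.
\end{assumption}

This is implied by Assumption~3 of \citet{xlj}, so the next result contains their Theorem~4.8.

\begin{theorem}\label{thm:local}
Under Assumptions~\ref{ass:loss} and~\ref{ass:ss}, there is $\delta>0$ such that, whenever $|\rho^0-\rho^*|<\delta$, the iteration \eqref{eq:newton} is well defined and converges $Q$-superlinearly to $\rho^*$. The convergence is quadratic if $H$ is strongly G-semismooth at $\rho^*$ with respect to $\mc K_H$. This holds in particular if $l'$ is strongly G-semismooth.
\end{theorem}

\begin{proof}
Let $\rho\to\rho^*$ with $\rho\ne\rho^*$, and let $h\in\mc K_H(\rho)$. All estimates are uniform in the choice of $h$. By Lemma~\ref{lem:secant}, $u_i-u_i^*=O(|\rho-\rho^*|)$. Compare the $i$th terms of $H[\rho,\rho^*]$ and $h$. The numerators $l[u_i,u_i^*]\,l'(u_i^*)$ and $l'(u_i)^2$ both equal $l'(u_i^*)^2+O(|\rho-\rho^*|)$, because $l'$ is locally Lipschitz. The denominators are at least $m$ and differ by $\rho\,(l'[u_i,u_i^*]-\eta_i)$, which is $o(1)$ by Definition~\ref{def:ss}. Hence
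\begin{equation}\label{eq:close}
H[\rho,\rho^*]-h=o(1).
\end{equation}
Also, $h$ stays away from zero, because $I\ne\emptyset$, the $\eta_i$ are bounded, and $l'(u_i^*)>0$ for $i\in I$. So the factor in \eqref{eq:error} is $o(1)$. Choose $\delta<\rho^*$ so that its absolute value is at most $1/2$ when $0<|\rho-\rho^*|<\delta$. Then the iterates stay in this neighborhood and converge $Q$-superlinearly.

Strong G-semismoothness of $H$ at $\rho^*$ says exactly that \eqref{eq:close} holds with $O(|\rho-\rho^*|)$ in place of $o(1)$, and then \eqref{eq:error} gives the quadratic rate. If $l'$ is strongly G-semismooth, the denominators differ by $O(|\rho-\rho^*|)$, which gives this stronger form of \eqref{eq:close}.
\end{proof}

\subsection{Global Convergence for Common Loss Functions}

One monotonicity condition handles all the losses at once, and Assumption~\ref{ass:ss} is not needed. Let $J$ be the open interval on which $l'>0$.

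\begin{theorem}\label{thm:global}
Suppose that $l$ is twice continuously differentiable on $J$ and that $l''/(l')^3$ is nonincreasing on $J$. Then $H$ is convex and continuously differentiable on $[0,\infty)$, and $\mc K_H(\rho)=\{H'(\rho)\}$. From any $\rho^0\ge0$, the iteration
\[
\rho^{k+1}=\bigl(\rho^k-H(\rho^k)/H'(\rho^k)\bigr)_+
\]
converges to $\rho^*$, either finitely or $Q$-superlinearly. The truncation can act only in the first step, and only if $\rho^0>\rho^*$.
\end{theorem}

\begin{proof}
Pass to the limit in \eqref{eq:secant}, and substitute $\rho/m=(x_i-u_i)/l'(u_i)$ from \eqref{eq:u}:
\[
-H'(\rho)=\sum_{i\in I}\frac{l'(u_i)^2}{m+\rho\,l''(u_i)}
=\frac1m\sum_{i\in I}\Bigl(\frac1{l'(u_i)^2}+(x_i-u_i)\,\frac{l''(u_i)}{l'(u_i)^3}\Bigr)^{-1}.
\]
As $\rho$ increases, $u_i$ decreases. So the nonnegative quantities $1/l'(u_i)^2$, $x_i-u_i$, and $l''(u_i)/l'(u_i)^3$ are all nondecreasing in $\rho$. Thus $H'$ is negative, continuous, and nondecreasing.

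The rest is the classical argument for Newton's method on a convex function \citep[cf.][Theorem 2.1]{aravkin}. By the mean value theorem, the factor in \eqref{eq:error} is $1-H'(\zeta)/H'(\rho)$ for some $\zeta$ between $\rho$ and $\rho^*$. If $\rho>\rho^*$, the factor is nonpositive, so $\rho^+\le\rho^*$. If $0\le\rho<\rho^*$, it lies in $[0,\,1-H'(\rho^*)/H'(0)]$, so $\rho\le\rho^+\le\rho^*$. Hence $\rho^1\in[0,\rho^*]$, and from there the iterates increase to $\rho^*$ at least geometrically. The factor then tends to zero, since $H'$ is continuous.
\end{proof}

For $l(u)=e^{\beta u}$ with $\beta>0$, the ratio $l''/(l')^3$ is $\beta^{-1}e^{-2\beta u}$. For $l(u)=(u_+)^p/p$ it is $(p-1)u^{1-2p}$, so Theorem~\ref{thm:global} applies to every $p>1$; \citet{xlj} treat $p=2$ (their Corollary~4.11) and $p\ge3$. Their Corollary~4.10 assumes that $l''$ is locally Lipschitz on $J$ and that $3l''(u)^2\ge\xi\,l'(u)$ for all $\xi\in\partial l''(u)$. In that case $l''/(l')^3$ is locally Lipschitz on $J$, with derivative $(l'''l'-3(l'')^2)/(l')^4\le0$ almost everywhere. So Theorem~\ref{thm:global} covers both corollaries. They are stated without the truncation, but it cannot be omitted.

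\begin{example}\label{ex:newton}
Let $m=1$. For $l=\exp$, $x=1$, $\lambda=2$, and $\rho^0=1$, we have $u=0$, $H=-1$, and $H'=-1/2$. The untruncated step gives $\rho^1=-1$, and \eqref{eq:u} becomes $u-e^u=1$. For $l(u)=(u_+)^2/2$, $x=2$, $\lambda=1/2$, and $\rho^0=3$, we have $u=1/2$, $H=-3/8$, and $H'=-1/16$. The untruncated step gives $\rho^1=-3$, and \eqref{eq:u} becomes $u-3u_+=2$. Neither equation has a solution, so in both cases the iteration breaks down.
\end{example}

\section{Conclusion}

Both convergence theorems for the UBSR portfolio algorithm come from subtracting two copies of an optimality condition. For ADMM, comparing a run with a KKT point and with its own shift gives the stated bounds at every index where they are valid in general. For the projection, comparing two multipliers gives an exact secant slope, and with it the local and global convergence of Newton's method. In an implementation, starting that method at $\rho^0=0$ makes any safeguard unnecessary for exponential and power losses.

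\end{document}
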